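# Cones for which Shapiro's condition characterizes uniqueness of Lagrange multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A condition of Shapiro guarantees uniqueness of a Lagrange multiplier in cone constrained optimization. It is known to be necessary when a certain radial cone is weak\* closed. We show that a relaxed form of the condition is always necessary and sufficient, and we determine exactly when the original form is. Let $K$ be a closed convex cone in an arbitrary Banach space and let $y_0\in K$. Then Shapiro's condition is necessary for uniqueness in all problems with constraint value $y_0$ if and only if no closure of a continuous linear image of the tangent cone $T(K,y_0)$ in $\mathbb R^3$ has a smooth extreme ray. With one more active scalar inequality, the criterion is that all these closures be polyhedral. If $K-K$ is closed, the first property forces the tangent cone to be finite dimensional modulo its lineality space, and the second holds exactly when the tangent cone is polyhedral in $K-K$.

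**Key words.** Lagrange multipliers, cone constraints, strict constraint qualification, radial cone, polyhedral Banach spaces

**AMS subject classifications.** 90C48, 90C46, 46B20, 52A07

## 1. Introduction

Let $X$ and $Y$ be real Banach spaces, let $K\subset Y$ be a closed convex cone, and let $f:X\to\mathbb R$ and $g:X\to Y$ be continuously differentiable. We study the problem

$$\min_{x\in X} f(x)\quad\text{subject to}\quad g(x)\in K. \tag{1.1}$$

At a feasible point $x_0$ put $y_0=g(x_0)$ and $A=Dg(x_0)$. Let $\mathcal T=T(K,y_0)$ be the tangent cone, and let

$$C=\mathcal T^-=\{\lambda\in K^-:\langle\lambda,y_0\rangle=0\}$$

be its polar. A *Lagrange multiplier* is an element $\lambda_0\in C$ with $Df(x_0)+A^*\lambda_0=0$.

Shapiro [18, Theorem 2.2] proved that a multiplier $\lambda_0$ is unique if

$$\operatorname{cl}\{AX+\mathcal T\cap\operatorname{Ker}\lambda_0\}=Y. \tag{1.2}$$

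He also proved that (1.2) is necessary if the radial cone of $C$ at $\lambda_0$ is $w^*$-closed. This contains the theorem of Kyparisis [10] for nonlinear programming. Without the closure, (1.2) is now called the strict Robinson constraint qualification, and it is a basic hypothesis in stability theory [2, 3].

Uniqueness alone need not imply such conditions; see, for instance, the example in [20]. Later characterizations therefore add a second property. In finite dimensions, (1.2) is equivalent to uniqueness together with an error bound, for the second-order cone [8] and more generally for $C^2$-cone reducible sets [15]. Closedness of a radial cone is also the hypothesis used in [4] to pass from unique to strong solutions of convex problems.

Our aim is to find all cones for which no second property is needed. We call $K$ *exact at* $y_0\in K$ if, for all choices of $X,f,g,x_0$ with $g(x_0)=y_0$, a multiplier that is unique satisfies (1.2). A *shadow* of $\mathcal T$ is a cone $\operatorname{cl}(\Pi\mathcal T)$, where $\Pi:Y\to\mathbb R^3$ is continuous and linear. An extreme ray $\mathbb R_+z$ of a closed convex cone $S\subset\mathbb R^3$ is *smooth* if its normal cone $S^-\cap z^\perp$ is a single ray.

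The main result, Theorem 2.7, states that **$K$ is exact at $y_0$ if and only if no shadow of $\mathcal T$ has a smooth extreme ray.** It needs no separability, reflexivity, interior point or constraint qualification. It gives necessity of (1.2) in cases where the closedness hypothesis of [18] fails (Example 3.1). The theorem also shows that this hypothesis holds at every point of $C$ exactly when all shadows are polyhedral. For cones with $K-K$ closed, Theorem 2.8 deduces a converse to Kyparisis's theorem. For the cones that are not exact, Proposition 2.1 provides a relaxation of (1.2) that still characterizes uniqueness.

In finite dimensions, the relations between polyhedrality, closed projections and low dimensional sections are due to Mirkil [14] and Klee [9]. In infinite dimensions the difficulty is that a $w^*$-tangent direction need not be tangent to any finite dimensional section (Example 3.2). To overcome it we use ideas from the theory of infinite dimensional polytopes [6, 7]. Lindenstrauss [11] proved that no infinite dimensional dual space is polyhedral. Fonf [5] proved that the sphere of a polyhedral space is covered by facets and that such a space, if infinite dimensional, contains $c_0$. Lemmas 2.3–2.5 carry results of this kind over to sets that may be unbounded and may have nonpolyhedral sections.

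We now fix notation. We write $[v]=\mathbb Rv$. For a convex set $P$ and $u\in P$, put

$$\mathcal R(P,u)=\{v:u+tv\in P\text{ for some }t>0\},\qquad \mathcal L(P,u)=\mathcal R(P,u)\cap-\mathcal R(P,u).$$

The norm closure of the radial cone $\mathcal R(P,u)$ is $T(P,u)$. If $P\subset Y^*$, its $w^*$-closure is $T^*(P,u)$. For a convex cone $P$ we have $\mathcal R(P,u)=P+[u]$. From [18, Proposition 2.1 and (2.6)] we take the equivalences

$$\lambda_0\text{ is unique}\iff \operatorname{Ker}A^*\cap\mathcal R(C,\lambda_0)=\{0\}, \tag{1.3}$$

$$(1.2)\text{ holds}\iff \operatorname{Ker}A^*\cap T^*(C,\lambda_0)=\{0\}. \tag{1.4}$$

Robinson's constraint qualification is the condition $0\in\operatorname{int}(y_0+AX-K)$.

We also need a tangent cone defined without a topology:

$$T^a(P,u)=\{v:\text{there is }w\in\mathcal R(P,u)\text{ with }v+sw\in\mathcal R(P,u)\text{ for all }s>0\}.$$

Clearly $\mathcal R\subset T^a\subset T$. If $P$ is finite dimensional or has an interior point, then $T^a=T$, as one sees by taking $w$ in the relative interior of $\mathcal R$. We call $P$ *angular* if

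$$T^a(P,u)\subset\mathcal R(P,u)\cup-\mathcal R(P,u)\quad\text{for all }u\in P.$$

Polyhedra are angular and a disc is not. Two properties will be used repeatedly.

* **(A1)** The preimage of an angular set under an affine map is angular. Indeed, its radial cones are the preimages of radial cones under the linear part of the map. In particular, affine sections of angular sets are angular.
* **(A2)** If $P\cap V$ is angular for every linear subspace $V$ of dimension at most three, then $P$ is angular. If all these sections are polyhedral, then $T^a(P,u)=\mathcal R(P,u)$ for all $u\in P$. Both statements follow by taking $V=\operatorname{span}\{u,v,w\}$.

Recall that closed convex cones of dimension at most two are polyhedral. In dimension three we have the following duality.

**Proposition 1.1.** *A closed convex cone $S\subset\mathbb R^3$ has no smooth extreme ray if and only if $P=S^-$ is angular.*

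*Proof.* For $u\in P$ let $F_u$ be the face $S\cap u^\perp$. Then $T(P,u)=F_u^-$.

Let $\mathbb R_+z$ be an extreme ray with $P\cap z^\perp=\mathbb R_+u$, where $u\ne0$. The point $z$ belongs to $F_u$ but is not interior to it in the plane $u^\perp$. Hence there is a nonzero $v\in u^\perp\cap F_u^-$ with $v\cdot z=0$. If $u+tv\in P$, then $u+tv\in P\cap z^\perp=\mathbb R_+u$, so $t=0$. Thus $v$ is tangent at $u$ and neither $v$ nor $-v$ is radial.

Conversely, let $v\in T(P,u)$ and $\pm v\notin P+[u]$. Then $P+[u]$ is not closed, so $P$ has an interior point and $-u\notin P$. The plane $H=\operatorname{span}\{u,v\}$ satisfies $P\cap H=\mathbb R_+u$, and so it misses $\operatorname{int}P$. Separation gives $z\in S$ with $z^\perp=H$. Since $P$ has an interior point, $-z\notin S$. As $v\in F_u^-$, the set $F_u\cap v^\perp=\mathbb R_+z$ is a face of $F_u$ and hence of $S$. Its normal cone is $P\cap H=\mathbb R_+u$. ∎

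## 2. General results

We begin with a single multiplier. For $\varepsilon\ge0$ put

$$\Gamma_\varepsilon=\{y\in\mathcal T:\langle\lambda_0,y\rangle\ge-\varepsilon\}.$$

Thus $\Gamma_0$ is the cone that appears in (1.2). The next proposition is an elementary consequence of (1.3) and (1.4).

**Proposition 2.1.** *Let $y_0\in K$, $\lambda_0\in C$ and $\varepsilon>0$. Consider the problems (1.1) with $g(x_0)=y_0$ that have $\lambda_0$ as a multiplier.*

(i) *In each of them, $\lambda_0$ is unique if and only if $\operatorname{cl}\{AX+\Gamma_\varepsilon\}=Y$.*

(ii) *Uniqueness of $\lambda_0$ implies (1.2) in all of them if and only if*

$$T^*(C,\lambda_0)\subset\mathcal R(C,\lambda_0)\cup-\mathcal R(C,\lambda_0). \tag{2.1}$$

*If (2.1) fails, there is a counterexample in which $f$ is linear, $g$ is affine, $x_0$ is a global minimizer, and Robinson's constraint qualification holds.*

*Proof.* (i) We claim that $\mu\in Y^*$ is bounded above on $\Gamma_\varepsilon$ exactly when $\mu\in\mathcal R(C,\lambda_0)$. If $\mu=\nu-s\lambda_0$ with $\nu\in C$ and $s\ge0$, then $\mu\le s\varepsilon$ on $\Gamma_\varepsilon$.

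Conversely, let $\mu\le b$ on $\Gamma_\varepsilon$. For $y\in\mathcal T$ and $\delta>0$, the vector $\varepsilon y/(\delta-\langle\lambda_0,y\rangle)$ lies in $\Gamma_\varepsilon$. Hence

$$\langle\mu,y\rangle\le(b/\varepsilon)(\delta-\langle\lambda_0,y\rangle).$$

Letting $\delta\to0$ gives $\mu+(b/\varepsilon)\lambda_0\in C$, which proves the claim.

A nonempty convex set is dense exactly when no nonzero continuous linear functional is bounded above on it. The functionals bounded above on $AX+\Gamma_\varepsilon$ form the set $\operatorname{Ker}A^*\cap\mathcal R(C,\lambda_0)$. Now apply (1.3).

(ii) Under (2.1), a subspace that meets $\mathcal R(C,\lambda_0)$ only at $0$ also meets $T^*(C,\lambda_0)$ only at $0$. So (1.3) and (1.4) give the implication.

Suppose instead that $\mu\in T^*(C,\lambda_0)$ and $\pm\mu\notin\mathcal R(C,\lambda_0)$. Take

$$X=\operatorname{Ker}\mu,\qquad g(x)=y_0+x,\qquad f(x)=-\langle\lambda_0,x\rangle,\qquad x_0=0.$$

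Then $\lambda_0$ is a multiplier and $\operatorname{Ker}A^*=[\mu]$. Hence $\lambda_0$ is unique and (1.2) fails. For feasible $x$ we have $f(x)=-\langle\lambda_0,g(x)\rangle\ge0$, so $x_0$ is a global minimizer. Finally $\pm\mu\notin C$, so $\mu$ takes both signs on the convex set $K-y_0$. Therefore $y_0+\operatorname{Ker}\mu-K$ is a neighborhood of $0$. ∎

If (2.1) holds throughout $C$, then $C$ is angular. The main work is to prove the converse, and it takes four lemmas.

**Lemma 2.2.** *Let $Q$ be a closed convex angular set with nonempty interior in a Banach space $E$. Suppose that $0\in\operatorname{bd}Q$, and put $T=T(Q,0)$. Let $G$ be the set of $v\in\operatorname{bd}T$ that have an open neighborhood $W$ with $W\cap T=W\cap nQ$ for some $n\in\mathbb N$. Then $G\neq\emptyset$. If $T$ is not a half-space, then $G$ is dense in $\operatorname{bd}T$.*

*Proof.* Fix $w\in\operatorname{int}Q$ and put $\rho(z)=\sup\{s:z-sw\in T\}$. Since $w$ is interior to the closed convex cone $T\ne E$, the function $\rho$ is finite and Lipschitz. Moreover $T=\{\rho\ge0\}$ and $\operatorname{bd}T=\{\rho=0\}$.

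Suppose that $nQ$ contains a neighborhood of $v$ relative to $\operatorname{bd}T$. Then every $z\in T$ close to $v$ satisfies

$$z=(z-\rho(z)w)+\rho(z)w\in nQ+Q=(n+1)Q.$$

As $(n+1)Q\subset T$, it follows that $v\in G$. So it suffices to find points $v$ with this property.

By angularity, $T$ is covered by the closed sets $\pm nQ$. Let $H=T\cap-T$, a closed subspace contained in $\operatorname{bd}T$. If $\operatorname{bd}T=H$, then $E=H+[w]$ and $T$ is a half-space. By Baire's theorem and the symmetry of $H$, some $H\cap nQ$ has interior in $H$. Hence $G\ne\emptyset$.

Otherwise $U=\operatorname{bd}T\setminus H$ is nonempty and open in $\operatorname{bd}T$. It is also dense there, because $h+sz\in U$ for $h\in H$, $z\in U$ and $s>0$. Since $T\cap-nQ\subset H$, the sets $nQ$ cover $U$. By Baire's theorem, the interiors of the sets $nQ\cap\operatorname{bd}T$ relative to $\operatorname{bd}T$ have dense union. ∎

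The next proof follows Fonf's method for polyhedral spaces [5, 6], with Lemma 2.2 in place of polyhedrality.

**Lemma 2.3.** *Let $Q$ be a closed convex angular set in an infinite dimensional Banach space $E$. If $0\in\operatorname{int}Q$ and $Q\cap-Q$ is bounded, then $E$ contains an isomorphic copy of $c_0$.*

*Proof.* By (A1) we may assume that $E$ is separable. Consider the functionals $\varphi\in E^*$ such that $\varphi\le1$ on $Q$ and $Q\cap\{\varphi=1\}$ has nonempty interior in the hyperplane $\{\varphi=1\}$. At a point of this interior the supporting hyperplane is unique. The open cones generated by these interiors are therefore pairwise disjoint. So there are at most countably many such functionals. List them as $\varphi_1,\varphi_2,\dots$, with repetitions allowed.

We claim that every $u\in\operatorname{bd}Q$ satisfies $\varphi_i(u)=1$ for some $i$. Put $T=T(Q,u)$. By Lemma 2.2, the sets $Q$ and $u+T$ coincide in an open set $W'$ that meets $\operatorname{bd}Q$. If $u$ is a smooth point, meaning that $T$ is a half-space, the claim follows at once.

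For general $u$ we use Mazur's theorem [13]: in a separable Banach space, smooth points are dense in the boundary of a closed convex set with interior. Choose a smooth boundary point $u'\in W'$ and an index $i$ with $\varphi_i(u')=1$. Then $u'$ is a local, hence global, maximizer of $\varphi_i$ on $u+T$. Since $T$ is a cone, the maximum is also attained at $u$. This proves the claim.

The gauge $q$ of $Q\cap-Q$ is an equivalent norm on $E$, and $|\varphi_i|\le q$. By the claim,

$$q(x)=1\quad\Longrightarrow\quad|\varphi_i(x)|=1\text{ for some }i. \tag{2.2}$$

Choose successively $x_k\in\bigcap_{i\le k}\operatorname{Ker}\varphi_i$ such that

$$\max_{\theta_j=\pm1}q\Big(\sum_{j\le k}\theta_jx_j\Big)=1-2^{-k}.$$

To do so, scale any nonzero vector of the intersection and use the intermediate value theorem.

Suppose that $E$ contains no copy of $c_0$. By the Bessaga–Pełczyński theorem [1], a series in $E$ with uniformly bounded signed partial sums converges unconditionally. Thus $\sum\theta_jx_j$ converges uniformly for $\theta$ in the compact space $\{\pm1\}^{\mathbb N}$. One of the sums $x$ therefore has $q(x)=1$. But for every $i$,

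$$|\varphi_i(x)|=\Big|\varphi_i\Big(\sum_{j<i}\theta_jx_j\Big)\Big|\le1-2^{1-i}<1,$$

contrary to (2.2). ∎

**Lemma 2.4.** *Let $P\subset Y^*$ be convex, $w^*$-closed and angular. Let $u\in P$, and put $E=\mathcal L(P,u)$ and $B=(P-u)\cap(u-P)$.*

(i) *The set $B\cap V$ is unbounded for every infinite dimensional subspace $V\subset E$.*

(ii) *The space $E$ is $w^*$-closed, and $B$ is a norm neighborhood of $0$ in $E$.*

*Proof.* Let $B_*$ be the closed unit ball of $Y^*$, and let $q$ be the gauge of $B$ on $E$. The set $D=B\cap B_*$ is absolutely convex and $w^*$-compact, and it spans $E$. Its gauge

$$|x|=\max\{q(x),\|x\|\}$$

is therefore a complete norm on $E$. Applying Lemma 2.3 to $(P-u)\cap F$ gives the following fact.

(∗) Every infinite dimensional closed subspace $F$ of $(E,|\cdot|)$ on which $q$ is equivalent to $|\cdot|$ contains a copy of $c_0$.

(i) Suppose that $B\cap V$ is bounded. Then $q$ is equivalent to $|\cdot|$ on $V$ and on its $|\cdot|$-closure. By (∗), there are $z_n\in E$ and $c,\kappa>0$ such that

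$$c\|a\|_\infty\le q\Big(\sum a_nz_n\Big)\le\Big|\sum a_nz_n\Big|\le\kappa\|a\|_\infty$$

for all finitely supported $a$. In particular, $\sum|\langle z_n,y\rangle|\le\kappa\|y\|$ for $y\in Y$. Hence $Ua=\sum a_nz_n$ is $w^*$-convergent for every $a\in\ell^\infty$. Since $D$ is $w^*$-closed, $Ua\in\kappa\|a\|_\infty D$. Thus $U:\ell^\infty\to(E,|\cdot|)$ is bounded.

Rosenthal [17, Proposition 1.2] proved that a bounded operator from $\ell^\infty$ to a Banach space which is bounded below on $c_0$ is bounded below on $\ell^\infty(M)$ for some infinite $M\subset\mathbb N$. Apply this to $U$ followed by the canonical map into the completion of $(E/\{q=0\},q)$. We obtain $c'>0$ with

$$c'\|a\|_\infty\le q(Ua)\le|Ua|\le\kappa\|a\|_\infty,\qquad a\in\ell^\infty(M).$$

The space $\ell^\infty(M)$ contains a copy of $\ell^2$. Its image under $U$ contradicts (∗).

(ii) We show that the inclusion $J:(E,|\cdot|)\to Y^*$ is bounded below. Suppose that it is not. Then it is not bounded below on any closed subspace of finite codimension, for otherwise it would be an injection with closed range. An operator with this property has restrictions of arbitrarily small norm to infinite dimensional subspaces [12, Proposition 2.c.4]. So $\|x\|\le|x|/2$ on some infinite dimensional $V\subset E$. On $V$ we then have $q=|\cdot|$, and $B\cap V$ is bounded. This contradicts (i).

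Hence $|x|\le\beta\|x\|$ on $E$ for some $\beta$, and $B$ is a norm neighborhood of $0$ in $E$. Moreover $E\cap B_*=\beta D\cap B_*$ is $w^*$-closed. By the Krein–Šmulian theorem, so is $E$. ∎

The next lemma is what allows us to avoid separability. Its last step, which cuts a disc out of infinitely many inequalities, is a known device; compare [19, Example 9].

**Lemma 2.5.** *A nonempty closed convex angular set $P$ in a Banach space has a point $u$ with $P-u\subset\mathcal L(P,u)$.*

*Proof.* Suppose not, and assume that $0\in P$. Start with $u_0=0$ and $V_0=\{0\}$. Given $u_{n-1}$, choose $z_n\in P$ with $z_n-u_{n-1}\notin\mathcal L(P,u_{n-1})$, and put

$$u_n=\frac{z_1+\dots+z_n}{n+1},\qquad V_n=\operatorname{span}\{z_1,\dots,z_n\}.$$

The point $u_n$ is relatively interior to $\operatorname{conv}\{0,z_1,\dots,z_n\}$, so $V_n\subset\mathcal L(P,u_n)$. We claim that

$$v-az_n\notin P\qquad\text{for }v\in V_{n-1},\ a>0. \tag{2.3}$$

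Otherwise the vector

$$-a(z_n-u_{n-1})=(v-az_n-u_{n-1})+\big((1+a)u_{n-1}-v\big)$$

would belong to $\mathcal R(P,u_{n-1})$, contrary to the choice of $z_n$.

Define positive numbers $\delta_n,d_n$ recursively. Choose $\delta_n\le2^{-n}$ with $\delta_n\|z_n\|\le2^{-n}\min\{1,d_1,\dots,d_{n-1}\}$. Let $d_n$ be the distance from $P$ to the compact set

$$\Big\{\sum_{j\le n}a_j\delta_jz_j:\ |a_j|\le1\text{ for all }j,\ a_n\le-1/n\Big\}.$$

By (2.3), $d_n>0$.

For $a\in\ell^\infty$ put $\Psi a=\sum a_j\delta_jz_j$. Let $\|a\|_\infty\le1$. If $a\ge0$, then $\Psi a\in P$, because $P$ is closed and convex and contains $0$. If $a_n\le-1/n$ for some $n$, then $\Psi a\notin P$, because the tail after the $n$th term has norm less than $d_n$.

Let $(e_n)$ be dense in the unit circle of $\mathbb R^2$. Define an affine map on $\mathbb R^2$ by $\Phi(\xi)=\Psi a(\xi)$, where $a_n(\xi)=(1-e_n\cdot\xi)/3$. If $\|\xi\|\le1$, then $\Phi(\xi)\in P$. If $1<\|\xi\|\le2$, then $\|a(\xi)\|_\infty\le1$ and $\liminf a_n(\xi)<0$, so $\Phi(\xi)\notin P$. The convex set $\Phi^{-1}(P)$ is therefore the unit disc. This contradicts (A1). ∎

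**Proposition 2.6.** *If $P\subset Y^*$ is convex, $w^*$-closed and angular, then $T^*(P,u)=T^a(P,u)$ for every $u\in P$.*

*Proof.* Assume that $u=0$. By Lemmas 2.5 and 2.4(ii), $P$ lies in a $w^*$-closed subspace $E$ and has nonempty norm interior in it. The space $E$ is the dual of a quotient of $Y$, and its $w^*$-topology is the one induced from $Y^*$. We take all interiors and boundaries in the norm topology of $E$.

Write $T=T(P,0)=T^a(P,0)$ and $T^*=T^*(P,0)$. If $0\in\operatorname{int}P$, both cones equal $E$. Otherwise let $G$ be the set given by Lemma 2.2 for $Q=P$. We show that

$$G\cap\operatorname{int}T^*=\emptyset. \tag{2.4}$$

Let $v\in G$, with $W\cap T=W\cap nP$. Then $v\in\operatorname{bd}(nP)$. Phelps [16] proved that the points at which a $w^*$-closed convex subset of the dual of a Banach space is supported by a nonzero $w^*$-continuous functional are norm dense in its norm boundary. So $v$ is a norm limit of such points $v'\in W\cap nP$.

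A functional supporting $nP$ at $v'$ has a local, hence global, maximum on $T$ at $v'$. It thus vanishes at $v'$ and is nonpositive on $T$. Being $w^*$-continuous, it is nonpositive on $T^*$. Hence $v'\notin\operatorname{int}T^*$, and (2.4) follows.

If $T$ is a half-space, then $G\ne\emptyset$ and (2.4) give $T^*\ne E$. Since $T^*$ is a convex cone containing $T$, we get $T^*=T$. If $T$ is not a half-space, then $G$ is dense in $\operatorname{bd}T$, so $\operatorname{int}T^*$ misses $\operatorname{bd}T$. It is connected and meets $\operatorname{int}T$, and so it lies in $T$. Taking norm closures gives $T^*\subset T$. ∎

We can now prove the main result.

**Theorem 2.7.** *Let $K$ be a closed convex cone in a Banach space $Y$, and let $y_0\in K$. The following are equivalent.*

(a) *$K$ is exact at $y_0$. That is, (1.2) is necessary and sufficient for uniqueness of a multiplier in every problem (1.1) with $g(x_0)=y_0$.*

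(b) *Inclusion (2.1) holds for every $\lambda_0\in C$.*

(c) *No shadow of $T(K,y_0)$ has a smooth extreme ray.*

*The following stronger statements are also equivalent to one another.*

(a′) *$K\times\mathbb R_-$ is exact at $(y_0,0)$.*

(b′) *$\mathcal R(C,\lambda_0)=T^*(C,\lambda_0)$ for every $\lambda_0\in C$.*

(c′) *Every shadow of $T(K,y_0)$ is polyhedral.*

*Proof.* Proposition 2.1(ii) gives (a)⇔(b).

The polar of a shadow $S=\operatorname{cl}(\Pi\mathcal T)$ is $S^-=(\Pi^*)^{-1}C$. Every three dimensional subspace $V\subset Y^*$ is the range of an injective $\Pi^*$, and then $C\cap V$ is linearly isomorphic to $S^-$. By Proposition 1.1, (A1) and (A2), statement (c) holds exactly when $C$ is angular. Statement (b) implies angularity because $T^a\subset T^*$. Angularity implies (b) by Proposition 2.6. Thus (b)⇔(c).

For $K\times\mathbb R_-$ at $(y_0,0)$, the role of $C$ is played by $C'=C\times\mathbb R_+$. Under (b′) all radial cones of $C'$ are $w^*$-closed, which gives (a′). Conversely, suppose that $\mu\in T^*(C,\lambda_0)\setminus\mathcal R(C,\lambda_0)$. Then $(\mu,1)\in T^*(C',(\lambda_0,0))$. Neither this vector nor its negative lies in the radial cone $\mathcal R(C,\lambda_0)\times\mathbb R_+$, so (a′) fails by Proposition 2.1(ii).

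Under (c′), all sections of $C$ by subspaces of dimension at most three are polyhedral. By (A2), $T^a=\mathcal R$ at every point of $C$. In particular $C$ is angular, and Proposition 2.6 gives (b′).

Finally, under (b′) the cone $P=(\Pi^*)^{-1}C$ has closed radial cones. Suppose that $P$ is not polyhedral. Then it contains no line, and it has a compact planar base with infinitely many extreme points. These accumulate at some boundary point from one side. The one-sided tangent direction on that side is tangent but not radial, a contradiction. Hence $P$ and the shadow $P^-$ are polyhedral. ∎

The proof shows that exactness at $y_0$ is the same as angularity of $C$. Since $C$ is a section of $K^-$, a cone that is exact at $0$ is exact at all of its points.

The criterion becomes more restrictive when $K-K$ is closed. This covers cones with an interior point and positive cones of Banach lattices. It also covers their products with $\{0\}$, which represent additional equality constraints.

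**Theorem 2.8.** *Suppose that $K-K$ is closed, and let $y_0\in K$.*

(i) *If $K$ is exact at $y_0$, then $\mathcal T\cap-\mathcal T$ has finite codimension in $K-K$.*

(ii) *The cone $K\times\mathbb R_-$ is exact at $(y_0,0)$ if and only if $\mathcal T$ is defined in $K-K$ by finitely many continuous linear inequalities.*

(iii) *If $K-K=Y$ and $C$ is infinite dimensional, then the points $\lambda_0$ at which (2.1) fails are $w^*$-dense in $C$.*

*Proof.* We have $\mathcal T\subset K-K$, and every continuous linear map from $K-K$ to $\mathbb R^3$ extends to $Y$. Replacing $Y$ by $K-K$ therefore leaves the shadows unchanged. By Theorem 2.7 we may assume that $K-K=Y$.

If $\lambda\pm\mu\in C$, then $|\langle\mu,y\rangle|\le-\langle\lambda,y\rangle$ for all $y\in K$. By the uniform boundedness principle,

$$(C-\lambda)\cap(\lambda-C)\ \text{ is bounded for every }\lambda\in C. \tag{2.5}$$

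(i) The cone $C$ is angular, so Lemma 2.5 gives $\lambda\in C$ with $C-\lambda\subset\mathcal L(C,\lambda)$. By (2.5) and Lemma 2.4(i), this space is finite dimensional. Hence so is $C$. Its annihilator in $Y$ is $\mathcal T\cap-\mathcal T$.

(ii) Assume (a′). Then (a) holds, and $C$ is finite dimensional by the proof of (i). It is pointed because $K-K=Y$, so it is $\{0\}$ or has a compact base. By (c′), all planar sections of this base are polyhedral. A finite dimensional compact convex set with this property is a polytope, by Klee's theorem [9]. So $C$ is finitely generated, and $\mathcal T=C^-$ has the stated form. Conversely, if $\mathcal T$ has that form, then $C$ and its radial cones are finitely generated, and (b′) holds.

(iii) Fix $\lambda\in C$, vectors $y_1,\dots,y_k\in Y$ and $\delta>0$. Choose linearly independent unit vectors $\lambda_1,\lambda_2,\ldots\in C$, and put

$$\nu=\lambda+\delta\sum_{j\ge1}2^{-j}\lambda_j,\qquad P=\{\mu\in C:\langle\mu-\nu,y_i\rangle=0,\ i=1,\dots,k\}.$$

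Every $\lambda_j$ lies in $\mathcal L(C,\nu)$, so $\mathcal L(P,\nu)$ is infinite dimensional. By (2.5) and Lemma 2.4(i), $P$ is not angular. Take $\lambda_0\in P$ and $v\in T^a(P,\lambda_0)$ with $\pm v\notin\mathcal R(P,\lambda_0)$.

The vector $v$ annihilates $y_1,\dots,y_k$, so $\pm v\notin\mathcal R(C,\lambda_0)$. Since $v\in T^*(C,\lambda_0)$, inclusion (2.1) fails at $\lambda_0$. Finally, $|\langle\lambda_0-\lambda,y_i\rangle|\le\delta\|y_i\|$ for $i=1,\dots,k$. ∎

For these cones the same classification applies to (1.2) without the closure.

**Corollary 2.9.** *Let $K-K$ be closed. Then $K$ is exact at $y_0$ if and only if, in every problem with $g(x_0)=y_0$, Robinson's constraint qualification and uniqueness of $\lambda_0$ together imply $AX+\mathcal T\cap\operatorname{Ker}\lambda_0=Y$.*

*Proof.* The "if" part follows from the counterexample in Proposition 2.1(ii).

For the converse, Robinson's condition gives $AX+\mathcal T=Y$. By Theorem 2.8(i), the space $M=AX+(\mathcal T\cap-\mathcal T)$ has finite codimension in $Y$. It is the range of a bounded operator on a Banach space, so it is closed. The convex set $AX+\Gamma_0$ is invariant under translations from $M$, and it is dense by exactness. Its image in the finite dimensional space $Y/M$ is thus dense and convex, and so equals $Y/M$. ∎

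## 3. Examples and applications

The first example shows that (a) is strictly weaker than (a′). It also shows that (2.1) is strictly weaker than the closedness hypothesis of [18].

*Example 3.1.* Let $K\subset\mathbb R^3$ be the convex cone generated by the vectors $(1,t,t^2)$ with $t\in\{0,1,\frac12,\frac13,\dots\}$, and let $y_0=0$. Its base is the compact convex hull of the points $(t,t^2)$. Two edges meet at each extreme point with $t>0$. The origin is also a corner, because the base lies in the angle $\{0\le\xi_2\le\xi_1\}$. So $K$ has no smooth extreme ray. Every shadow is either linearly isomorphic to $K$ or polyhedral. By Theorem 2.7, condition (1.2) characterizes uniqueness in every problem with this cone.

Now take $\lambda_0=(0,0,-1)$. For $s>0$ the vector $(-s,1,0)$ is radial to $C$ at $\lambda_0$, since $-t^2+4s(t-s)\le0$ for all $t$. The limit $(0,1,0)$ is not radial, since for each $\tau>0$ we have $-t^2+\tau t>0$ when $0<t<\tau$. Thus $\mathcal R(C,\lambda_0)$ is not closed.

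The second example shows that the reduction to dimension three cannot be carried out one multiplier at a time.

*Example 3.2.* In $Y=\mathbb R\times\ell^2$ let $K=\{(s,y):\sum2^{-n}|y_n|\le s\}$, and take the constraint value $0$. Then

$$C=\{(t,x):|x_n|\le-2^{-n}t\text{ for all }n\}.$$

At $\lambda_0=(-1,0)$ the radial cone is $\mathbb R\times\{x:\sup2^n|x_n|<\infty\}$. This is a dense proper subspace, so (2.1) fails. Yet every finite dimensional section of $C$ through $\lambda_0$ has $\lambda_0$ in its relative interior. Theorem 2.7 guarantees a three dimensional section that is not angular, but the defect must occur at another point.

Closedness of $K-K$ cannot be omitted from Theorem 2.8.

*Example 3.3.* In $\mathbb R\times\ell^2$ let $K=\{(s,y):\sum|y_n|\le s\}$, again with constraint value $0$. Then $C=\{(t,x):\sup|x_n|\le-t\}$. As with the unit ball of $c_0$, near each nonzero point of $C$ only finitely many of the defining inequalities matter, because $x_n\to0$. Hence (b′) holds, although $K$ is pointed and infinite dimensional. In the space $\mathbb R\times\ell^1$ the same cone has an interior point, and by Theorem 2.8(i) it is not exact at $0$.

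The behavior in Example 3.1 is impossible for semialgebraic cones.

**Proposition 3.1.** *A closed convex semialgebraic cone $K\subset\mathbb R^n$ is exact at $y_0$ if and only if $T(K,y_0)$ is polyhedral.*

*Proof.* All shadows are semialgebraic. A nonpolyhedral shadow has a compact planar base whose extreme points form an infinite semialgebraic set, which is therefore uncountable. A planar convex body has at most countably many corners, so such a shadow has a smooth extreme ray. Hence (c) and (c′) are equivalent here. Apply Theorems 2.7 and 2.8(ii). ∎

We close with the two classes of problems treated in [18]. In semidefinite programming, let $y_0$ be a positive semidefinite $n\times n$ matrix of rank $r$. The tangent cone is linearly isomorphic to the product of a linear space and the semidefinite cone of order $n-r$. By Proposition 3.1, exactness holds at $y_0$ if and only if $r\ge n-1$.

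In semi-infinite and state constrained problems, $K$ is the cone of nonpositive continuous functions on a compact metric space. Here $C$ consists of the nonnegative measures on the active set $\Delta=\{t:y_0(t)=0\}$. By Theorems 2.7 and 2.8, $K$ is exact at $y_0$ if and only if $\Delta$ is finite. If $\Delta$ is infinite, each measure in a $w^*$-dense subset of $C$ is the unique multiplier of a linear problem that satisfies Robinson's condition and violates (1.2).

This is consistent with [18, Proposition 3.2], where necessity of (1.2) is proved for this cone when $X=\mathbb R^m$. Exactness refers to all decision spaces, and our counterexamples use a hyperplane of $Y$. We have not classified the cones in infinite dimensional spaces for which necessity holds with $X$ restricted to finite dimensions. The criterion of Proposition 2.1(i) applies for every $X$ and every $K$.
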